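\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\rN}{\mathbf{N}}
\newcommand{\Mfix}{M_{\mathrm{fix}}}
\newcommand{\Mad}{M_{\mathrm{ad}}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\risk}{risk}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\KL}{KL}

\title{An integer index governs ensemble audits: Optimal size, cost and risk for decisions based on an ensemble mean}
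\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision system built on a finite ensemble from the Rashomon set may take an action that the full set would not support, or one that conflicts with the action of an independently drawn ensemble. An audit reduces this risk by diverting instances to an expert. We determine the optimal relation between ensemble size, diversion rate and risk, up to constant factors in the size, for decisions that depend on the mean of a bounded model output of fixed dimension $n$. For every nontrivial task with finitely many actions and polyhedral acceptability regions, and every regular population of instances, the answer depends on one topological index $j\in\{1,\dots,n,\infty\}$. With $M$ models per instance, the least achievable sum of diversion rate and risk is $\Theta(M^{-j/2})$, or $e^{-\Theta(M)}$ if $j=\infty$. If the audit may stop adaptively and uses $M$ models on average, exactly three rates occur: $\Theta(1/M)$, $e^{-\Theta(\sqrt M)}$ and $e^{-\Theta(M)}$. The classification extends to continuous losses on compact action spaces, for all but at most $n$ values of the tolerance. In that setting a shared random seed removes the assumptions on the population. For tasks built from colorless tasks of distributed computing, $j$ is the largest number of processes that can solve the task wait-free. Consequently, no algorithm can decide which rate a given task has, even when $n=2$.
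\end{abstract}

\section{Introduction}

Equally accurate models can disagree on individual inputs~\citep{breiman,marx}. Averaging several of them reduces this predictive multiplicity, but a finite ensemble is still a random draw, and so is any decision computed from it. Banerjee, Marrinan and Sarwate~\citep{bms} study the problem through auditing. A small \emph{retail} ensemble stands in for the \emph{warehouse}, which is the expected model over the Rashomon set, and doubtful instances are diverted to a human expert. They ask how the size of the ensemble is related to the cost and risk of the audit, and how multiplicity affects more complex downstream decision systems.

Their guarantee concerns one threshold on one score. If an instance clears the threshold under the warehouse, it clears a slightly lower threshold under the retail ensemble, except with probability exponentially small in the numbers of models and input perturbations. This leaves open what happens over a population that includes borderline instances, what the best possible audit achieves, and how the answer depends on the decision being made. This paper answers these questions for decisions that depend on finitely many warehouse averages.

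\subsection{Auditing a downstream decision}\label{sec:example}

Suppose that a system makes several yes/no decisions about each applicant, such as which of $n$ benefits to grant. Each decision should follow the warehouse unless the warehouse is nearly undecided. In addition, two offices with independently drawn ensembles should differ on at most $t$ of the decisions. An office may divert an applicant, which is a cost. Automating an action that violates either requirement is a risk.

Let each office consult models one at a time, using $M$ of them per applicant on average. If $t=0$, the least possible sum of cost and risk is of order $1/M$. If $t=1$, it is $e^{-\Theta(\sqrt M)}$. If $t\ge2$, it is $e^{-\Theta(M)}$. These statements assume $n\ge 2t$ and a population that is regular in the sense of Assumption~\ref{ass:pop}. Our main theorem says that no other rate can occur, whatever the finite set of actions, the polyhedral regions on which they are acceptable, and the notion of conflict. Table~\ref{tab:main} gives the full trade-off.

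\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\caption{Number of models that is necessary and sufficient, up to constant factors, for audit cost at most $\epsilon$ and audit risk at most $\delta$, where $0<\delta\le\epsilon\le\epsilon_0$. The assumptions are those of Theorem~\ref{thm:main}.}
\label{tab:main}
\begin{tabular}{ccc}
\toprule
\textbf{Index} & \textbf{Fixed ensemble size} & \textbf{Average size with adaptive stopping}\\
\midrule
$j=1$ & $\epsilon^{-2}\log(e\epsilon/\delta)$ & $\epsilon^{-1}\log(e\epsilon/\delta)$\\
$j=2$ & $\epsilon^{-1}\log(e\epsilon/\delta)$ & $\log(1/\epsilon)\,\log(1/\delta)$\\
$3\le j\le n$ & $\epsilon^{-2/j}\log(e\epsilon/\delta)$ & $\log(1/\delta)$\\
$j=\infty$ & $\log(1/\delta)$ & $\log(1/\delta)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our contributions}

\begin{itemize}
\item We define the \emph{consistency index} $j$ of a decision task. It is the largest codimension to which the unavoidable conflicts can be confined.
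\item For nontrivial polyhedral tasks and regular populations, we prove matching upper and lower bounds for every entry of Table~\ref{tab:main} (Theorem~\ref{thm:main}). The lower bounds apply to every way of scoring, weighting and stopping that is based on the models' outputs.
\item We extend the classification to continuous losses on compact action spaces, apart from at most $n$ critical tolerances. If independent audits share a random seed, the same table then describes the worst-case instance, with no assumption on the population (Theorem~\ref{thm:cont}).
\item We bound the index for the example above. Thresholding each decision separately gives the exponent $t+1$, whereas the optimal exponent is $2t-O(\sqrt t)$ (Proposition~\ref{prop:bundle}).
\item For tasks built from colorless distributed tasks, we identify the index with the number of processes that can solve the task wait-free (Theorem~\ref{thm:wf}). It follows that the optimal rate is undecidable (Corollary~\ref{cor:und}).
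\end{itemize}

\subsection{Related work}

\paragraph{Ensembles with diversion.}
Selective ensembles abstain when a statistical test cannot identify the most likely prediction~\citep{black}. The audit of~\citep{bms} thresholds a margin penalized by local variability. Evaluating ensemble members only until the vote is clear is an established technique~\citep{hernandez}, as is refining a Monte Carlo estimate near a threshold~\citep{giles}. Our adaptive audit uses this doubling idea, with the distance to a suitably chosen singular set in place of the margin.

\paragraph{Replicability.}
The closest quantitative results require two runs with a shared seed to return identical answers. For testing the bias of a coin with disagreement probability $\rho$, the worst-case sample size grows as $\rho^{-2}$~\citep{ilps} and the expected sample size as $\rho^{-1}$~\citep{hikly}. This is the dependence in the row $j=1$ of Table~\ref{tab:main}. Fixed-point and covering theorems give impossibility results without a shared seed~\citep{cmy,dixon}. Hopkins, Impagliazzo and Ye~\citep{hiy} study approximate agreement between learners, and our use of the Poincar\'e--Miranda theorem in Proposition~\ref{prop:bundle} follows theirs. We are not aware of an earlier classification of the rates for general notions of agreement.

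\paragraph{Singular sets.}
Extending a map outside a polyhedron of high codimension goes back to Eilenberg~\citep{eilenberg}. Retracting onto a skeleton and averaging over perturbed skeleta are standard tools for Sobolev maps~\citep{white}. We adapt both so that they preserve the acceptability regions. Ellis~\citep{ellis} uses topology to bound the size of the set of data at which a statistical procedure is unstable.

\paragraph{Distributed computing.}
Wait-free solvability of a colorless task is equivalent to the existence of a certain continuous map~\citep{hkr}, and it is undecidable for three processes~\citep{gk,hr}. See~\citep{rv} for recent results on agreement in graphs. We use the characterization as a black box, and our undecidability proof uses the loop agreement construction of~\citep{hr}.

\section{Problem Setup}

\noindent\textbf{Notation:} We write $|\cdot|$ for the Euclidean norm and $\log$ for the natural logarithm. A \emph{polyhedron} is a finite union of compact convex polytopes, possibly empty. The constants $c,C>0$, and those hidden in asymptotic notation, depend only on the task and on the constant $B$ of Assumption~\ref{ass:pop}.

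\subsection{Reports from the Rashomon set}

At a given instance, a model drawn from the Rashomon set produces a \emph{report} in $[-1,1]^n$. The report may contain class probabilities, outputs for several related questions, or responses to random perturbations of the input. Independent models give i.i.d.\ reports, whose law depends on the instance. Their mean $\mu$ is the \emph{warehouse mean}. We assume that $\mu$ lies in a known $n$-dimensional convex polytope $\Omega\subset(-1,1)^n$. A \emph{population} is a probability distribution over instances.

\subsection{Decision tasks}

\begin{definition}[Polyhedral task]
A polyhedral task consists of a finite set $\cA$ of actions, polyhedra $(\Omega_a)_{a\in\cA}$ whose union is $\Omega$, and a reflexive symmetric relation $\sim$ on $\cA$. Action $a$ is \emph{acceptable} at $\mu$ if $\mu\in\Omega_a$. Two actions are \emph{compatible} if $a\sim a'$, and otherwise they \emph{conflict}. The task is \emph{nontrivial} if no action is acceptable on all of $\Omega$.
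\end{definition}

For example, if each action has a utility that is affine in $\mu$, we may call an action acceptable when its utility is within a given tolerance of the best.

\subsection{Audits using retail ensembles}

An \emph{audit} reads reports one at a time and may use private randomness. It sees the instance only through these reports. After a random number $\rN$ of reports it stops, and it either automates an action or diverts the instance.

\begin{definition}[Cost, risk and ensemble size]
Draw an instance from the population and run the audit on it twice, with independent reports. The \emph{cost} is the probability that the first run diverts. The \emph{risk} is the probability that some run automates an action that is unacceptable at $\mu$, or that the two runs automate conflicting actions.

Among audits with $\cost\le\epsilon$ and $\risk\le\delta$, let $\Mfix(\epsilon,\delta)$ be the least deterministic bound on $\rN$, and let $\Mad(\epsilon,\delta)$ be the infimum of $\E[\rN]$.
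\end{definition}

These quantities measure what is lost by replacing the warehouse with a retail ensemble. Errors that the warehouse itself makes against the true labels are not counted.

\section{Proposed consistency index}

\subsection{Measuring the obstruction to consistent decisions}

A large ensemble locates $\mu$ up to a small error, so we consider rules that tolerate small errors. For $x\in\Omega$, let $\cA(x)$ be the set of actions that are acceptable on some neighborhood of $x$ in $\Omega$.

\begin{definition}[Consistent policy]
A map $\pi:W\to\cA$ on a set $W\subseteq\Omega$ is a \emph{consistent policy} if every $x\in W$ has a neighborhood $V$ in $W$ such that the actions in $\pi(V)$ are pairwise compatible and belong to $\cA(x)$.
\end{definition}

\begin{definition}[Consistency index]\label{def:index}
The \emph{index} of a polyhedral task is $\infty$ if there is a consistent policy on $\Omega$. Otherwise it is the largest $j\in\{1,\dots,n\}$ for which there is a consistent policy on $\Omega\setminus\Sigma$ for some polyhedron $\Sigma$ of dimension at most $n-j$.
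\end{definition}

The value $j=1$ is always available. Triangulate $\Omega$ so that each $n$-simplex lies in some $\Omega_a$, and let $\Sigma$ be the union of the lower-dimensional faces.

\begin{assumption}[Regular population]\label{ass:pop}
There is a constant $B$ such that the following hold.
\begin{enumerate}
\item[(a)] The warehouse mean of a random instance has a density that is at most $B$.
\item[(b)] This density is at least $1/B$ on $\Omega$. The law $Q_\mu$ of a report depends on the instance only through $\mu$, and $\KL(Q_\mu\|Q_{\mu'})\le B|\mu-\mu'|^2$ for all $\mu,\mu'\in\Omega$.
\end{enumerate}
\end{assumption}

Part (b) says that all warehouse means occur and that a single report does not separate nearby means. Regular populations exist for every $\Omega$. For example, take $\mu$ uniform, and let the coordinates of a report be independent $\pm1$ votes with means $\mu_i$.

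\begin{theorem}[Optimal audits]\label{thm:main}
Consider a nontrivial polyhedral task of index $j$ and a population that satisfies Assumption~\ref{ass:pop}. There is $\epsilon_0>0$ such that for all $0<\delta\le\epsilon\le\epsilon_0$,
\[
\Mfix(\epsilon,\delta)\asymp
\begin{cases}
\epsilon^{-2/j}\log(e\epsilon/\delta), & j<\infty,\\
\log(1/\delta), & j=\infty,
\end{cases}
\qquad
\Mad(\epsilon,\delta)\asymp
\begin{cases}
\epsilon^{-1}\log(e\epsilon/\delta), & j=1,\\
\log(1/\epsilon)\log(1/\delta), & j=2,\\
\log(1/\delta), & j\ge3.
\end{cases}
\]
The upper bounds need only part (a) of the assumption. The lower bounds remain valid if the audit is designed for the population and the two runs share a random seed.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Neither finiteness nor polyhedrality is essential. A \emph{continuous task} has a compact metric space $\cA$ of actions, a continuous regret $\ell:\cA\times\Omega\to[0,\infty)$ with $\min_a\ell(a,\mu)=0$ for every $\mu$, and a continuous symmetric discrepancy $D:\cA^2\to[0,\infty)$ with $D(a,a)=0$. At tolerance $\gamma>0$, action $a$ is acceptable at $\mu$ if $\ell(a,\mu)\le\gamma$, and $a\sim a'$ if $D(a,a')\le\gamma$.

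\begin{theorem}[Continuous tasks and worst-case instances]\label{thm:cont}
Fix a continuous task. For all but at most $n$ of the tolerances $\gamma>0$ at which it is nontrivial, there is $j(\gamma)\in\{1,\dots,n,\infty\}$ such that the following hold.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{ass:pop}, the estimates of Theorem~\ref{thm:main} hold with $j=j(\gamma)$.
\item[(ii)] Suppose instead that the two runs share a random seed, and that cost, risk and $\E[\rN]$ are taken in the worst case over all report laws on $[-1,1]^n$ with mean in $\Omega$. Then the same estimates hold with the same $j(\gamma)$.
\end{enumerate}
The constants and $\epsilon_0$ may depend on $\gamma$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:cont}.
\end{proof}

\subsection{Interpretation of the index}

The audit that attains the upper bounds thresholds a consistency score. The score is the distance from the retail mean to a polyhedron $\Sigma$ of codimension $j$, outside which a consistent policy exists. For a single binary decision this is the ensemble margin. In general, most decision boundaries are harmless, because the actions on their two sides are compatible and both acceptable. Only instances near $\Sigma$ have to be diverted.

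An instance at distance $r$ from $\Sigma$ needs about $r^{-2}$ models, and a fraction of about $r^j$ of the population is that close. A fixed ensemble therefore leaves a fraction $M^{-j/2}$ unresolved. An adaptive audit spends about $r^{j-2}$ of its average budget at each dyadic scale $r$, times a logarithm that controls the risk. The finest scale dominates when $j=1$, and the coarsest dominates when $j\ge3$. When $j=2$ every scale contributes, which produces the rate $e^{-\Theta(\sqrt M)}$.

For the lower bounds, we show that an arbitrary audit induces at each scale a consistent policy on the region where it stops early and rarely fails. We then show that the complement of such a region meets every member of a random family of $j$-dimensional complexes. This forces the same volume $r^j$ at every scale.

\section{Computing the index}\label{sec:examples}

\subsection{Exact agreement and the margin audit}

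Suppose that distinct actions always conflict, so that a consistent policy is locally constant. The complement in $\Omega$ of a polyhedron of codimension at least two is connected and dense. A consistent policy on it uses one action, and that action is acceptable everywhere. Thus every nontrivial task that requires exact agreement has index $1$.

The audit of~\citep{bms} fits our setting after rescaling. Let $\mu_1$ be the warehouse output minus $1/2$, and let $\mu_2\ge0$ be the expected local variability. Their score is $|\mu_1|-\mu_2$. Fix a threshold $\beta$ and a slack $0<\gamma<\beta$. A label $y\in\{\pm1\}$ is acceptable if $y\mu_1-\mu_2\ge\beta-2\gamma$, and a third action, review, is acceptable if $|\mu_1|-\mu_2\le\beta$. If only opposite labels conflict, thresholding the score at $\beta-\gamma$ is consistent on all of $\Omega$. The index is then $\infty$, in agreement with their exponential bound. If two systems must also agree on which instances go to review, and the task is nontrivial, the index drops to $1$.

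\subsection{Several decisions with a tolerance for disagreement}

In the example of Section~\ref{sec:example}, let $\Omega=[-1/2,1/2]^n$ and $\cA=\{\pm1\}^n$, and fix $\gamma\in(0,1/2)$. Action $a$ is acceptable if $a_i\mu_i\ge-\gamma$ for all $i$. Two actions are compatible if they differ in at most $t$ coordinates.

\begin{proposition}\label{prop:bundle}
If $t\ge1$ and $n\ge2t$, the index of this task satisfies
\[
\max\{t+1,\;2t-C_0\sqrt t\}\le j\le 2t,
\]
where $C_0$ is an absolute constant. For $t=1$ the index is $2$, and for $t=2$ it is $4$.
\end{proposition}

The bound $t+1$ comes from taking the sign of each coordinate. That policy is inconsistent wherever $t+1$ coordinates vanish. Deciding jointly can do better. For $t=2$ it improves the fixed-size rate from $M^{-3/2}$ to $M^{-2}$, and for large $t$ it nearly doubles the exponent.

\subsection{Wait-free solvability and undecidability}

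A \emph{colorless task} on the values $\{0,\dots,n\}$ consists of a finite simplicial complex $\cO$ and, for each nonempty set $\sigma$ of values, a nonempty subcomplex $\Delta(\sigma)$ that increases with $\sigma$. Identify sets of values with faces of an $n$-simplex. A continuous map from a skeleton of this simplex to $\cO$ is \emph{carried} if it sends each face $\sigma$ into $\Delta(\sigma)$. By~\citep[Chapter 4]{hkr}, the task is wait-free solvable by $k+1$ processes with read/write memory if and only if the $k$-skeleton has a carried map.

We associate a polyhedral task as follows. Let $\Omega$ be an $n$-simplex with barycentric coordinates $\mu_0,\dots,\mu_n$, which we think of as the warehouse's class probabilities, and put $\gamma=1/(2n+2)$. The actions are the simplices of $\cO$. Two actions are compatible if one contains the other. An action is acceptable at $\mu$ if it belongs to $\Delta(\{i:\mu_i\ge\gamma\})$.

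\begin{theorem}\label{thm:wf}
The index of the associated task is the largest number of processes that can solve the colorless task wait-free. It is $\infty$ if every number of processes can.
\end{theorem}

\begin{corollary}\label{cor:und}
Every value in $\{1,\dots,n,\infty\}$ is the index of a nontrivial polyhedral task in dimension $n$. No algorithm can decide whether a nontrivial polyhedral task with rational data and $n=2$ has index $2$ or $\infty$, even given that it has one of the two.
\end{corollary}

In particular, no algorithm can distinguish the adaptive rate $e^{-\Theta(\sqrt M)}$ from $e^{-\Theta(M)}$, or the fixed-size rate $\Theta(1/M)$ from $e^{-\Theta(M)}$. The proofs for this section are in Appendix~\ref{app:examples}.

\section{Conclusion}

For decisions based on a warehouse mean of fixed dimension, and under the stated regularity conditions, the trade-off between ensemble size, audit cost and audit risk is determined by one integer. That integer depends on which disagreements the downstream system can tolerate. A better score cannot improve on the rates in Table~\ref{tab:main}, whereas tolerating a single disagreement can change the rate.

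Two limitations suggest further work. Our constants depend on the task and may be large, so the results do not describe the regime in which $n$ grows with $M$. Also, the upper bounds start from a policy that attains the index. By Corollary~\ref{cor:und} the index cannot be computed in general, but it may be computable for natural families such as rankings and matchings.

\begin{thebibliography}{99}\small
\bibitem{aa} M. Adamaszek and H. Adams. On Vietoris--Rips complexes of hypercube graphs. \emph{J. Appl. Comput. Topol.}, 6, 2022.
\bibitem{bms} S. Banerjee, T. Marrinan and A. D. Sarwate. Measuring consistency via ensemble margin and local prediction variability: Auditing decision systems in the presence of predictive multiplicity. arXiv:2609.01397, 2026.
\bibitem{bg} M. Bendersky and J. Grbi\'c. On the connectivity of the Vietoris--Rips complex of a hypercube graph. Preprint, 2023.
\bibitem{bjorner} A. Bj\"orner. Nerves, fibers and homotopy groups. \emph{J. Combin. Theory Ser. A}, 102, 2003.
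\bibitem{black} E. Black, K. Leino and M. Fredrikson. Selective ensembles for consistent predictions. \emph{ICLR}, 2022.
\bibitem{breiman} L. Breiman. Statistical modeling: The two cultures. \emph{Statist. Sci.}, 16, 2001.
\bibitem{cmy} Z. Chase, S. Moran and A. Yehudayoff. Stability and replicability in learning. \emph{FOCS}, 2023.
\bibitem{dixon} P. Dixon, A. Pavan, J. Vander Woude and N. V. Vinodchandran. List and certificate complexities in replicable learning. \emph{NeurIPS}, 2023.
\bibitem{eilenberg} S. Eilenberg. Un th\'eor\`eme de dualit\'e. \emph{Fund. Math.}, 26, 1936.
\bibitem{ellis} S. P. Ellis. Singularity of data analytic operations. Preprint, 2013.
\bibitem{gk} E. Gafni and E. Koutsoupias. Three-processor tasks are undecidable. \emph{SIAM J. Comput.}, 28, 1999.
\bibitem{giles} M. B. Giles and A.-L. Haji-Ali. Multilevel nested simulation for efficient risk estimation. \emph{SIAM/ASA J. Uncertain. Quantif.}, 7, 2019.
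\bibitem{hkr} M. Herlihy, D. Kozlov and S. Rajsbaum. \emph{Distributed Computing Through Combinatorial Topology}. Morgan Kaufmann, 2013.
\bibitem{hr} M. Herlihy and S. Rajsbaum. The decidability of distributed decision tasks. \emph{STOC}, 1997.
\bibitem{hernandez} D. Hern\'andez-Lobato, G. Mart\'inez-Mu\~noz and A. Su\'arez. Statistical instance-based pruning in ensembles of independent classifiers. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 31, 2009.
\bibitem{hikly} M. Hopkins, R. Impagliazzo, D. Kane, S. Liu and C. Ye. Replicability in high dimensional statistics. \emph{FOCS}, 2024.
\bibitem{hiy} M. Hopkins, R. Impagliazzo and C. Ye. Approximate replicability in learning. arXiv:2510.20200, 2025.
\bibitem{ilps} R. Impagliazzo, R. Lei, T. Pitassi and J. Sorrell. Reproducibility in learning. \emph{STOC}, 2022.
\bibitem{kahle} M. Kahle. Topology of random clique complexes. \emph{Discrete Math.}, 309, 2009.
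\bibitem{marx} C. Marx, F. Calmon and B. Ustun. Predictive multiplicity in classification. \emph{ICML}, 2020.
\bibitem{meshulam} R. Meshulam. The clique complex and hypergraph matching. \emph{Combinatorica}, 21, 2001.
\bibitem{rv} J. Rybicki and Y. Verbitsky. Solvability of approximate agreement on graphs and simplicial complexes. arXiv:2606.24666, 2026.
\bibitem{spencer} J. Spencer. Six standard deviations suffice. \emph{Trans. Amer. Math. Soc.}, 289, 1985.
\bibitem{white} B. White. Homotopy classes in Sobolev spaces and the existence of energy minimizing maps. \emph{Acta Math.}, 160, 1988.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Notation summary}

Fix a triangulation $\cT$ of $\Omega$ in which every $\Omega_a$ is a subcomplex. Then $a\in\cA(x)$ if and only if every $n$-simplex containing $x$ lies in $\Omega_a$. In particular, $\cA(x)$ depends only on the relatively open simplex of $\cT$ that contains $x$.

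\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{cl}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$b_\sigma$ & barycenter of the simplex $\sigma\in\cT$\\
$t_\sigma(x)$ & coordinates of $x=\sum_\sigma t_\sigma(x)b_\sigma$ in the barycentric subdivision\\
$D_k$ & subcomplex of that subdivision spanned by the $b_\sigma$ with $\operatorname{codim}\sigma\le k$\\
$Z^r$ & $\{y\in\Omega:\dist(y,Z)<r\}$\\
$\cK$ & probability vectors on $\cA$ with pairwise compatible support (the clique complex)\\
\bottomrule
\end{tabular}
\end{center}

The simplices with $t_\sigma(x)>0$ form a chain, and $x$ lies in the relative interior of the largest one. The functions $t_\sigma$ are Lipschitz. The dual skeleton $D_k$ is the union of the $k$-simplices spanned by chains $\sigma_0\supset\dots\supset\sigma_k$ with $\operatorname{codim}\sigma_i=i$. In particular, $D_n=\Omega$.

\subsection{Probabilistic tools}

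\begin{lemma}\label{lem:hoeffding}
Let $\hat\mu$ be the point of $\Omega$ nearest to the average of $M$ reports. At every instance, $\P(|\hat\mu-\mu|>u)\le2n\exp(-Mu^2/(2n))$.
\end{lemma}
\begin{proof}
Apply Hoeffding's inequality to each coordinate. Projecting onto the convex set $\Omega$ does not increase the distance to $\mu$.
\end{proof}

\begin{lemma}\label{lem:change}
Under Assumption~\ref{ass:pop}(b), suppose that at mean $\mu'$ an audit automates $a$ within $M$ reports with probability at least $q$. Then at mean $\mu$ it does so with probability at least $\exp(-(BM|\mu-\mu'|^2+1)/q)$.
\end{lemma}
\begin{proof}
The event $E$ in question depends only on the first $\lfloor M\rfloor$ reports and the audit's randomness. By data processing, $BM|\mu-\mu'|^2\ge\P_{\mu'}(E)\log(1/\P_\mu(E))-\log2$.
\end{proof}

\subsection{Geometry of the index}

A \emph{selection} on $W\subseteq\Omega$ is a continuous map $F:W\to\cK$ such that the support of $F(x)$ lies in $\cA(x)$ for every $x$.

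\begin{lemma}\label{lem:selection}
\begin{enumerate}
\item[(i)] If $W$ has a selection, then it has a Borel consistent policy.
\item[(ii)] Let $\pi$ be a consistent policy on a compact set $W$. There is $r_0>0$ such that $\pi(x')\in\cA(x)$ and $\pi(x')\sim\pi(x)$ for all $x,x'\in W$ with $|x-x'|\le r_0$. Moreover, $W$ has a selection.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Choose an action of largest weight in $F(x)$, breaking ties by a fixed order. Its weight is at least $1/|\cA|$. By continuity, every action chosen near $x$ has positive weight in $F(x)$.

(ii) We have $\cA(y)\supseteq\cA(x)$ for all $y$ near $x$. Shrink the neighborhoods in the definition of consistency so that this holds on them, and take $r_0$ smaller than a Lebesgue number of the resulting cover. Next, cover $W$ by finitely many open balls of radius $r_0/2$ with centers $x_l\in W$, and take a subordinate partition of unity $(\psi_l)$. Placing weight $\psi_l(x)$ on $\pi(x_l)$ defines a selection.
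\end{proof}

We now construct random copies of $D_k$ that respect the acceptability regions. For each $\sigma\in\cT$, independently, let $b'_\sigma$ be the midpoint of $b_\sigma$ and a uniform point of $\sigma$. Define
\[
h(x)=\sum_\sigma t_\sigma(x)\,b'_\sigma .
\]
These maps have a common Lipschitz constant. Each keeps every point in its own open simplex, so $\cA(h(x))=\cA(x)$.

\begin{lemma}\label{lem:crossing}
Let $0\le k\le n$. If a set $Z\subseteq\Omega$ meets $h(D_k)$ for every $h$, then $\vol(Z^r)\ge cr^k$ for all $r\in(0,1]$.
\end{lemma}
\begin{proof}
Let $\mathbf x$ be uniform on $D_k$ with respect to $k$-dimensional volume, and independent of $h$. We first show that $h(\mathbf x)$ has a bounded density.

Fix a chain $\sigma_0\supset\dots\supset\sigma_k$ with $\operatorname{codim}\sigma_i=i$, and write $y=\sum_{l=0}^k t_l b'_l$, where $b'_l=b'_{\sigma_l}$. For $i<k$, let $v_i$ be the vertex of $\sigma_i$ that is not in $\sigma_{i+1}$. Write $y[v]$ for the barycentric coordinate of $y\in\sigma_0$ at the vertex $v$.

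It suffices to treat, for each $m$, the part of the parameter simplex on which $t_m\ge1/(k+1)$. Fix $b'_l$ for $l\ne m$, and fix $t_l$ for $l>m$. The remaining $n$ variables are $t_0,\dots,t_{m-1}$ and the point $b'_m\in\sigma_m$. They determine $t_m$. For $i<m$,
\[
y[v_i]=\sum_{l\le i}t_l\,b'_l[v_i].
\]
This is a triangular linear system in $t_0,\dots,t_{m-1}$ whose diagonal entries are at least $1/(2n+2)$. Given these variables, $y$ is a translate of $t_mb'_m$. The map from the $n$ variables to $y$ is therefore injective, and its Jacobian is bounded below. The parameters $t$ and $b'_m$ have bounded densities. Changing variables, integrating over the fixed variables, and summing over $m$ and the chains proves the claim.

For each $h$, some point of $D_k$ is mapped into $Z$. All points of $D_k$ within distance $cr$ of it are mapped into $Z^r$. They have $k$-dimensional volume at least $c'r^k$, because $D_k$ is a finite union of $k$-simplices. Hence $c''r^k\le\P(h(\mathbf x)\in Z^r)\le C\vol(Z^r)$.
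\end{proof}

The next lemma makes Definition~\ref{def:index} quantitative in both directions.

\begin{lemma}\label{lem:index}
Let the task have index $j$.
\begin{enumerate}
\item[(i)] There are a polyhedron $\Sigma$ of dimension at most $n-j$ (empty if $j=\infty$), a Borel map $\pi:\Omega\setminus\Sigma\to\cA$, and $\kappa\in(0,1/2)$ with the following property. Put $d(x)=\min\{1,\dist(x,\Sigma)\}$. For every $x\notin\Sigma$, the actions $\pi(x')$ with $|x'-x|\le\kappa d(x)$ are pairwise compatible and belong to $\cA(x)$.
\item[(ii)] Suppose that $j<\infty$. If $Z\subseteq\Omega$ is any set such that $\Omega\setminus Z$ has a consistent policy, then $\vol(Z^r)\ge cr^j$ for all $r\in(0,1]$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1.} Suppose that $D_k$ has a consistent policy $\pi_0$. We show that the property in (i) holds when $\Sigma$ is the $(n-k-1)$-skeleton of $\cT$. In particular, $j>k$.

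By Lemma~\ref{lem:selection} we may take $\pi_0$ to be Borel, with a radius $r_0$ as in that lemma. Define
\[
w(x)=\sum_{\operatorname{codim}\sigma\le k}t_\sigma(x),\qquad
G(x)=\sum_{\operatorname{codim}\sigma\le k}t_\sigma(x)b_\sigma,\qquad
\rho(x)=\frac{G(x)}{w(x)} .
\]
For $x\notin\Sigma$ we have $w(x)>0$, and $\rho(x)$ is a point of $D_k$ in the same open simplex as $x$. If $w(x)<1$, then $x=w(x)\rho(x)+(1-w(x))y$ for some $y\in\Sigma$. Thus $d(x)\le Cw(x)$ in all cases. Since $G$ and $w$ are Lipschitz, for $x,x'\notin\Sigma$,
\[
|\rho(x')-\rho(x)|=\frac{|G(x')-G(x)-\rho(x')(w(x')-w(x))|}{w(x)}\le\frac{C|x'-x|}{d(x)} .
\]
For small $\kappa$ this is at most $r_0/2$ whenever $|x'-x|\le\kappa d(x)$. Since $\cA(\rho(x))=\cA(x)$, the map $\pi=\pi_0\circ\rho$ has the required property.

\emph{Step 2.} Suppose that $\Omega\setminus Z$ has a consistent policy $\pi$ and that $Z$ misses $h(D_k)$ for some $h$. Then $\pi\circ h$ is a consistent policy on $D_k$.

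\emph{Proof of (i).} If $j=\infty$, apply Step 1 with $k=n$. Otherwise let $Z$ be the polyhedron from Definition~\ref{def:index}. Since $\vol(Z^r)=O(r^j)$, Lemma~\ref{lem:crossing} shows that $Z$ misses some $h(D_{j-1})$. Apply Step 2 and then Step 1 with $k=j-1$.

\emph{Proof of (ii).} By Step 1, $D_j$ has no consistent policy. By Step 2, $Z$ meets every $h(D_j)$. Apply Lemma~\ref{lem:crossing}.
\end{proof}

\subsection{Guarantees at a single scale}

Take $\Sigma,\pi,\kappa,d$ from Lemma~\ref{lem:index}(i). A \emph{round} with parameters $(M,r)$ computes $\hat\mu$ from $M$ fresh reports. It automates $\pi(\hat\mu)$ if $d(\hat\mu)\ge r$, and otherwise it diverts. Call the round \emph{unsafe} if it automates and $|\hat\mu-\mu|>\kappa d(\mu)$. At a given instance, all actions automated by rounds that are not unsafe are acceptable and pairwise compatible, whatever the parameters of those rounds.

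\begin{lemma}\label{lem:round}
Let $j<\infty$ and suppose that Assumption~\ref{ass:pop}(a) holds. There are constants $c_1>0$ and $C_1\ge1$ such that a round with $r\in(0,1]$ and $M\ge r^{-2}$ satisfies
\[
\P(\text{divert})\le C_1r^j,\qquad \P(\text{unsafe})\le C_1r^je^{-c_1Mr^2}.
\]
\end{lemma}
\begin{proof}
Write $d=d(\mu)$ and $\xi=|\hat\mu-\mu|$. The density bound gives $\P(d\le u)\le Cu^j$ for all $u>0$. Hence, for any fixed $c>0$,
\[
\E\, e^{-cMd^2}=\int_0^\infty\P(cMd^2\le v)e^{-v}\,dv\le CM^{-j/2}\le Cr^j .
\]
If the round diverts, then $d<r+\xi$, so $d\le2r$ or $\xi>d/2$. If it is unsafe, then $r\le d+\xi$ and $\xi>\kappa d$. These give $\xi>\frac\kappa2\max\{d,r\}$, and so $\xi^2>\kappa^2(d^2+r^2)/8$. In each case, apply Lemma~\ref{lem:hoeffding} conditionally on the instance and use the displayed bound.
\end{proof}

\begin{lemma}\label{lem:master}
Let $j<\infty$ and suppose that Assumption~\ref{ass:pop} holds. There are constants $c_2,C_2>0$ such that every audit, with or without a shared seed, satisfies
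\begin{equation}\label{eq:master}
\P(\rN>M)+\cost+C_2e^{C_2Mr^2}\risk\ \ge\ c_2r^j
\qquad\text{for all }M>0\text{ and }r\in(0,1].
\end{equation}
\end{lemma}
\begin{proof}
The left side is an average over the shared seed, so we may fix the seed. The two runs are then independent given $\mu$. Put
\[
q=\frac1{2|\cA|},\qquad \eta=q\exp\Bigl(-\frac{9BMr^2+1}{q}\Bigr).
\]
Call $\mu$ \emph{good} if, conditionally on $\mu$, the audit automates within $M$ reports with probability at least $1/2$ and the risk is less than $\eta$. For each good $\mu$, choose an action $a(\mu)$ that is automated within $M$ reports with probability at least $q$.

Let $\mu$ and $\mu'$ be good, with $|\mu-\mu'|\le3r$. By Lemma~\ref{lem:change}, at $\mu$ the audit automates $a(\mu')$ with probability at least $\eta/q$. Since the risk at $\mu$ is less than $\eta$,
\begin{equation}\label{eq:good}
a(\mu')\text{ is acceptable at }\mu\qquad\text{and}\qquad a(\mu')\sim a(\mu).
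\end{equation}

Let $Z$ be the set of $x\in\Omega$ for which some $n$-simplex $\tau\ni x$ has no good interior point within distance $r$ of $x$. For $x\notin Z$, choose a good point $g(x)$ within distance $r$ of $x$, and put $\pi'(x)=a(g(x))$.

We claim that $\pi'$ is consistent on $\Omega\setminus Z$. Let $x,x'\notin Z$ with $|x-x'|\le r$. By~\eqref{eq:good}, $\pi'(x)\sim\pi'(x')$. Every $n$-simplex $\tau\ni x$ has a good interior point within distance $3r$ of $g(x')$. By~\eqref{eq:good}, $\pi'(x')$ is acceptable at that point, and hence on all of $\tau$. Thus $\pi'(x')\in\cA(x)$, and the claim follows with neighborhoods of radius $r/2$.

Lemma~\ref{lem:index}(ii) now gives $\vol(Z^r)\ge cr^j$. Let $H$ be the set of points of $\Omega$ that are not good. For each $y\in Z^r$, the definition of $Z$ shows that the ball of radius $2r$ around $y$ contains a part of $H$ of volume at least $cr^n$. Integrating over $y$ and using Fubini's theorem,
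\[
cr^n\vol(Z^r)\le Cr^n\vol(H),\qquad\text{so}\qquad\vol(H)\ge c'r^j .
\]
On the other hand, the density bound and Markov's inequality give
\[
\vol(H)/B\le\P(\mu\in H)\le2\bigl(\P(\rN>M)+\cost\bigr)+\risk/\eta .
\]
These two estimates prove~\eqref{eq:master}.
\end{proof}

\subsection{Proof of main results}

\subsubsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $\Lambda=\log(e\epsilon/\delta)\ge1$.

\emph{Upper bounds.} If $j=\infty$, then $d\equiv1$ and a round never diverts. By Lemma~\ref{lem:hoeffding}, one round with $M=O(\log(1/\delta))$ is unsafe with probability at most $\delta/2$. Its risk is therefore at most $\delta$.

Let $j<\infty$. Put $r_i=2^{-i}$, and let $I$ be the least integer with $2C_1r_I^j\le\epsilon$. Then $r_I\asymp\epsilon^{1/j}$ and $I\asymp\log(1/\epsilon)$. Fix $K\ge1$ with $c_1K\ge j+1$, and set
\[
M_i=\bigl\lceil K(\Lambda+I-i)\,r_i^{-2}\bigr\rceil,\qquad i=0,\dots,I.
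\]
The adaptive audit performs the rounds $(M_i,r_i)$ in order. It stops at the first round that automates, and it diverts if none does. For the analysis, imagine that all rounds are carried out.

By Lemma~\ref{lem:round}, the cost is at most $C_1r_I^j\le\epsilon$. The probability that some round is unsafe is at most
\[
\sum_{i=0}^IC_1r_i^je^{-c_1K(\Lambda+I-i)}
\le C_1r_I^je^{-\Lambda}\sum_{m\ge0}\bigl(2^je^{-j-1}\bigr)^m
\le\epsilon e^{-\Lambda}=\delta/e .
\]
The risk is at most twice this, hence at most $\delta$. The same bounds hold for the audit that performs only round $I$. Therefore $\Mfix\le M_I=O(\epsilon^{-2/j}\Lambda)$.

The adaptive audit reaches round $i\ge1$ only if round $i-1$ diverts. This has probability at most $C_1r_{i-1}^j$, so
\[
\E[\rN]\le C\sum_{i=0}^I2^{(2-j)i}(\Lambda+I-i).
\]
For $j=1$ this is $O(2^I\Lambda)$, for $j=2$ it is $O(I(\Lambda+I))$, and for $j\ge3$ it is $O(\Lambda+I)$. Since $\Lambda+I\asymp\log(1/\delta)$, these are the stated bounds. Nontriviality was not used.

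\emph{Lower bounds.} Consider any audit with $\cost\le\epsilon$ and $\risk\le\delta$. We may assume that $\E[\rN]<\infty$.

First let $j<\infty$. Define $r$ by $c_2r^j=(2+eC_2)\epsilon$, so that $r\le1$ for small $\epsilon_0$, and let $M=\Lambda/(C_2r^2)$. Then $C_2e^{C_2Mr^2}\delta=eC_2\epsilon$, and~\eqref{eq:master} gives $\P(\rN>M)\ge\epsilon$. Hence $\Mfix>M\asymp\epsilon^{-2/j}\Lambda$. Also $\E[\rN]\ge\epsilon M$, which is the bound on $\Mad$ for $j=1$.

Next let $j=2$, and write $L=\log(1/\delta)$. For $r\in[\epsilon^{1/4},1]$ take $M=L/(4C_2r^2)$. For small $\epsilon_0$,
\[
\cost+C_2e^{C_2Mr^2}\risk\le\epsilon+C_2\delta^{3/4}\le(1+C_2)\epsilon^{3/4}\le c_2r^2/2 .
\]
By~\eqref{eq:master}, $\P(\rN>M)\ge c_2r^2/2=c_2L/(8C_2M)$. As $r$ varies, $M$ runs over an interval whose endpoints have ratio $\epsilon^{-1/2}$. Integrating over this interval,
\[
\E[\rN]=\int_0^\infty\P(\rN>M)\,dM\ge\frac{c_2}{16C_2}\log(1/\delta)\log(1/\epsilon).
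\]

Finally, let $j$ be arbitrary, take $\epsilon_0\le1/4$, and put $M=4\E[\rN]$. With probability at least $1/2$ the audit automates within $M$ reports. So there are a mean $\mu'$ and an action $a$ such that, at $\mu'$, it automates $a$ within $M$ reports with probability at least $1/(2|\cA|)$. By Lemma~\ref{lem:change}, it does so at every $\mu$ with probability at least $e^{-C(M+1)}$. Since the task is nontrivial, $\Omega\setminus\Omega_a$ is nonempty and relatively open, so it has positive volume. Thus $\delta\ge ce^{-CM}$, and $\E[\rN]\ge c'\log(1/\delta)$ for small $\epsilon_0$. This covers the remaining cases. \qed

\subsubsection{Proof of Theorem~\ref{thm:cont}}\label{app:cont}

For $0<\alpha<\beta$ we construct a polyhedral task $\cD_{\alpha,\beta}$ that lies between the two tolerances. Let $s=(\beta-\alpha)/2$. By uniform continuity, there is a Borel map $a\mapsto a^\circ$ from $\cA$ to a finite subset that changes each of $\ell$ and $D$ by at most $s$. This subset is the action set of $\cD_{\alpha,\beta}$. Two of its actions are compatible if their discrepancy is at most $\alpha+s$. Let $\Omega_a$ be the union of those simplices of a fine triangulation that meet $\{\ell(a,\cdot)\le\alpha+s\}$. These sets cover $\Omega$, and $\Omega_a\subseteq\{\ell(a,\cdot)\le\beta\}$ if the triangulation is fine enough.

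Rounding the actions of an audit for tolerance $\alpha$ gives an audit for $\cD_{\alpha,\beta}$. An audit for $\cD_{\alpha,\beta}$ is an audit for tolerance $\beta$. Neither step increases cost, risk or $\rN$.

Let $j_{\alpha,\beta}$ be the index of $\cD_{\alpha,\beta}$. If $\beta\le\alpha'$, then $j_{\alpha,\beta}\le j_{\alpha',\beta'}$. Otherwise $j_{\alpha',\beta'}$ would be finite, and on a regular population the upper bound on $\Mfix(\epsilon,\epsilon)$ for the first task would contradict the lower bound for the second. Define
\[
j^-(\gamma)=\max_{\alpha<\beta<\gamma}j_{\alpha,\beta},\qquad
j^+(\gamma)=\min_{\gamma<\alpha<\beta}j_{\alpha,\beta}.
\]
Then $j^-(\gamma)\le j^+(\gamma)\le j^-(\gamma')$ for $\gamma<\gamma'$. These numbers take at most $n+1$ values, so $j^-(\gamma)<j^+(\gamma)$ for at most $n$ tolerances. At every other tolerance, let $j(\gamma)$ be the common value.

For (i), the upper bounds come from a task that attains $j^-(\gamma)$, and the lower bounds from one that attains $j^+(\gamma)$. The bound $\log(1/\delta)$ also requires a nontrivial task. Nontriviality at $\gamma$ means that $\min_a\max_\mu\ell(a,\mu)>\gamma$. Hence $\cD_{\alpha,\beta}$ is nontrivial when $\gamma<\alpha<\beta$ and $\beta$ is close to $\gamma$.

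For (ii), the lower bounds follow by averaging over a regular population, since Theorem~\ref{thm:main} allows a shared seed. For the upper bounds, take $\cD_{\alpha,\beta}$ with $\beta<\gamma$ and index $j(\gamma)$. Choose $\theta\in(0,1)$ so small that moving $\mu$ by $\theta\operatorname{diam}\Omega$ changes $\ell$ by at most $\gamma-\beta$. Use the seed to draw $\mathbf v$ uniformly from $\Omega$, and replace each report $\mathbf X$ by $(1-\theta)\mathbf X+\theta\mathbf v$.

At any fixed instance, the new mean $(1-\theta)\mu+\theta\mathbf v$ lies in $\Omega$ and has density at most $\theta^{-n}/\vol(\Omega)$. So Assumption~\ref{ass:pop}(a) holds, and we run the audit for $\cD_{\alpha,\beta}$. An action that is acceptable for that task at the new mean has regret at most $\gamma$ at $\mu$. \qed

\subsection{Proofs for Section~\ref{sec:examples}}\label{app:examples}

The following connectivity criterion is known; see~\citep{meshulam,kahle}. Its application to Hamming cubes appears in~\citep{bg}, and the complex that we use for $t=2$ is described in~\citep{aa}. We include the short proof. Here $(-1)$-connected means nonempty.

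\begin{lemma}\label{lem:conic}
Let $m\ge-1$. Suppose that in a nonempty finite graph every set of at most $2m+2$ vertices lies in the closed neighborhood of some vertex. Then the clique complex is $m$-connected.
\end{lemma}
\begin{proof}
We use induction on $m$, the case $m=-1$ being trivial. The nerve theorem~\citep{bjorner} says that if a complex is covered by finitely many subcomplexes, and every nonempty intersection of $s$ of them is $(m-s+1)$-connected, then the complex is $m$-connected if and only if the nerve of the cover is.

Cover the clique complex by the closed stars of its vertices. Each star is a cone. For $2\le s\le m+2$, an intersection of $s$ stars is a nonempty clique complex in which any $2m+2-s$ vertices lie in a closed neighborhood. Since $2m+2-s\ge2(m-s+1)+2$, it is $(m-s+1)$-connected by induction. The nerve contains the full $(2m+1)$-skeleton of the simplex on its vertices, so it is $m$-connected.
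\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bundle}]
\emph{Upper bound.} Suppose that $j>2t$. Fix the last $n-2t$ coordinates so that the resulting $2t$-dimensional slice misses $\Sigma$. This is possible because $\Sigma$ is empty or has dimension less than $n-2t$. By Lemma~\ref{lem:selection}, the slice has a selection $F$.

For $i\le 2t$, the mean of $a_i$ under $F(\mu)$ equals $\pm1$ on the face $\mu_i=\pm1/2$. By the Poincar\'e--Miranda theorem, all $2t$ means vanish at some point $\mu$. Two independent draws from $F(\mu)$ then differ in $t$ of these coordinates on average. They coincide with positive probability, so some pair in the support differs in more than $t$ coordinates. This contradicts $F(\mu)\in\cK$.

\emph{Lower bounds.} Let $1\le k<n$. Suppose that for every face of $[-1,1]^n$ of dimension at most $k$, the clique complex of $\sim$ on the vertices of that face is $(k-1)$-connected. We show that $j>k$.

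Extending face by face gives a continuous map $F$ from the $k$-skeleton of the cube to $\cK$ that sends each face into its own clique complex. Let $\Sigma$ be the set on which at least $k+1$ coordinates of $\mu$ vanish. For $\mu\notin\Sigma$, let $w(\mu)$ be the minimum of $\gamma/2$ and the $(k+1)$-st smallest of the $|\mu_i|$. Let $\phi_i(\mu)$ be $\mu_i/w(\mu)$ truncated to $[-1,1]$. Then $\phi$ is continuous and takes values in the $k$-skeleton. Every vertex $a$ of the smallest face containing $\phi(\mu)$ satisfies $a_i\mu_i\ge-\gamma/2$ for all $i$, so it lies in $\cA(\mu)$. Thus $F\circ\phi$ is a selection on $\Omega\setminus\Sigma$, and $j>k$ by Lemma~\ref{lem:selection}(i).

For $k=t$, each of the clique complexes is a simplex, so $j\ge t+1$. For $t=2$ and $k=3$, only antipodal vertices of a $3$-dimensional face conflict. Its clique complex is the boundary of the $4$-dimensional cross-polytope, which is $2$-connected. Hence $j\ge4$.

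For general $t$ we use Spencer's theorem~\citep{spencer}: for every $m\times m$ matrix $A$ with entries in $[-1,1]$, some $x\in\{\pm1\}^m$ has $\|Ax\|_\infty\le C\sqrt m$, where $C$ is absolute. Padding with zeros, any $2k$ vertices of a face of dimension at most $k$ are within Hamming distance $k/2+C\sqrt k$ of a common vertex of that face. If $k/2+C\sqrt k\le t$, Lemma~\ref{lem:conic} gives the required connectivity. This holds for $k=\lfloor2t-2C\sqrt{2t}\rfloor$ whenever that number is positive, which proves the remaining bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wf}]
The complex $\cK$ is the barycentric subdivision of $\cO$, and we identify the two spaces. It suffices to show, for $0\le k\le n$, that $j>k$ if and only if the $k$-skeleton $S$ of $\Omega$ has a carried map.

Let $F$ be a carried map on $S$. Let $\Sigma$ be the set on which the $k+2$ largest coordinates of $\mu$ are equal. It has dimension at most $n-k-1$ and is empty if $k=n$. Let $s(\mu)$ be the maximum of $3\gamma/2$ and the $(k+2)$-nd largest coordinate, with the latter taken to be $0$ if $k=n$. For $\mu\notin\Sigma$, let $\phi(\mu)$ be the point whose barycentric coordinates are proportional to $(\mu_i-s(\mu))_+$. It is well defined because $\max_i\mu_i\ge2\gamma$. The map $\phi$ is continuous and takes values in $S$, and $\phi(\mu)$ is supported on coordinates with $\mu_i>3\gamma/2$. Hence $F\circ\phi$ is a selection on $\Omega\setminus\Sigma$, and $j>k$.

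Conversely, suppose that $\Omega\setminus\Sigma$ has a consistent policy, where $\dim\Sigma\le n-k-1$. For $v\in\Omega$, let $e_v(x)=(1-\gamma/2)x+(\gamma/2)v$. The points $v$ for which $e_v(S)$ meets $\Sigma$ lie in a polyhedron of dimension at most $n-1$. Choose any other $v$. By Lemma~\ref{lem:selection}(ii), the compact set $e_v(S)$ has a selection $F$. If $x$ lies in the face $\sigma$, every coordinate of $e_v(x)$ outside $\sigma$ is less than $\gamma$. So every action acceptable at $e_v(x)$ belongs to $\Delta(\sigma)$, and $F\circ e_v$ is carried.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:und}]
For $1\le m\le n+1$, let $\cO$ be the $(m-1)$-skeleton of the $n$-simplex, and let $\Delta(\sigma)$ be its part in $\sigma$. The identity on the $(m-1)$-skeleton is carried. For $m=n+1$ this gives index $\infty$. For $m\le n$, a carried map would send an $m$-face into its own boundary and be homotopic to the identity on that boundary, which is impossible. So the index is $m$. These tasks are nontrivial, since no action is acceptable at two different vertices of $\Omega$.

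For undecidability we follow~\citep{hr}. From a finite group presentation and a word, one can construct a finite simplicial complex $\cO$ with an embedded cycle that is contractible if and only if the word represents the identity. To do so, triangulate the mapping cylinder of the corresponding loop in the presentation complex. Choose three distinct vertices of the cycle as $\Delta(\{0\})$, $\Delta(\{1\})$ and $\Delta(\{2\})$. Assign the three arcs between them to the pairs, and put $\Delta(\{0,1,2\})=\cO$.

The boundary of the triangle has a carried map, and every such map winds once around the cycle. It extends to the triangle if and only if the cycle is contractible in $\cO$. By Theorem~\ref{thm:wf}, the associated nontrivial task has index $\infty$ if the word represents the identity, and index $2$ otherwise. The word problem is undecidable by the Novikov--Boone theorem.
\end{proof}

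\end{document}
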